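# CONICAL SPECTRAL SYNTHESIS WITH EXPONENTS OTHER THAN TWO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $X$ be a real, reflexive, strictly convex Banach space. The projector of exponent $p$ on a closed convex cone sends $y\in X^*$ to the point of the cone minimizing $\frac1p\|x\|^p-\langle y,x\rangle$. We determine all decompositions of the inverse duality mapping into finitely many such projectors when $1<p<2$, and all homogeneous ones when $p>2$. The projectors that occur form a complete Boolean algebra, their resolutions extend to projector-valued measures, and the operators synthesized from them are found explicitly. In dimension at least three, a space has proper homogeneous decompositions for at most one exponent. In $L^p$, $p\ne2$, the projectors of exponent two have only trivial resolutions.

## EXPLANATION

Spectral synthesis builds operators by integrating numerical functions against an increasing family of projectors. Projectors on cones give nonlinear operators, and in Hilbert space the procedure works well. In a Banach space the projection of a functional on a cone has a natural direction, that of least angle, but its length depends on the power of the norm used to define it. This choice decides which projectors can be added. We show that the space dictates the power, and we describe the resulting theory when the power is not two. Above two we assume the homogeneity needed for a functional calculus. In $L^p$ the operators obtained are exactly the maps $x\mapsto ax^+-bx^-$, with $a$ and $b$ bounded functions.

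---

Zarantonello constructed a spectral theory for projectors on convex cones in Hilbert space [10]. In [11] he asked whether it is valid in other spaces, and introduced for this purpose the projectors of exponent two on a reflexive Banach space. He singled out three properties that the theory would need. The ordering of projectors should be transitive, subfamilies of orthogonal families should be orthogonal, and orthogonality should be homogeneous. For the second property in Hilbert space see also Bauschke, Bui and Wang [2]. Projectors of this kind, for the square of the norm and for other convex functions, have since been studied by Alber [1] and by Combettes and Reyes [5].

We take up the question by treating the exponent as something to be determined. The space is assumed strictly convex, and the projectors considered are those that take part in a decomposition of the identity. The main result is Theorem 2, which classifies these decompositions for $1<p<2$ with no further hypothesis, and for $p>2$ under the hypothesis of homogeneity. The first two properties follow, and the third reduces to a property of a single cone. Theorem 3 then carries out the synthesis and identifies its products. Theorems 4 and 5 show that the change of exponent is forced. In particular, the projectors of [11] synthesize nothing but scalars in $L^p$ when $p\neq2$.

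The closest earlier work is linear. Behrends [3] proved that $L^p$-projections commute when $p\ne2$, and that they generally exist for one exponent only. The resulting theory is developed in [4]. For strictly convex reflexive spaces, our Theorems 1 and 4 extend these two facts from subspaces to cones. The other ingredient of the classification is a decomposition into positive and negative parts, of the kind found in Karn's order smooth $p$-normed spaces [6]. Theorem 2 says that these two known structures account for all the decompositions it covers.

## §1. Projectors and splittings

Throughout, $X\neq\{0\}$ is a real, reflexive, strictly convex Banach space. Smoothness is not assumed. The exponents $p,r$ lie in $(1,\infty)$, and $q,s$ are their conjugates. The duality mapping of exponent $p$ is
$$J_px=\{y\in X^*\mid \langle y,x\rangle=\|x\|^p=\|y\|^q\}.$$
It is strictly monotone, its inverse is single valued and everywhere defined, and $J_rx=\|x\|^{r-p}J_px$ for $x\ne0$.

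A *cone* is a closed convex cone with vertex at the origin. Its dual is $C^\perp=\{y\mid\langle y,u\rangle\le0,\ u\in C\}$. A functional $n$ is *normal* to $C$ at $u\in C$ if $n\in C^\perp$ and $\langle n,u\rangle=0$. The function
$$h_C(y)=\sup\{\langle y,u\rangle\mid u\in C,\ \|u\|\le1\}$$
is sublinear, is at most $\|y\|$, and vanishes exactly on $C^\perp$.

**Definition 1.** The *projector of exponent $p$* on a cone $C$ assigns to $y\in X^*$ the unique point $P_Cy$ minimizing $\frac1p\|x\|^p-\langle y,x\rangle$ over $C$.

For $p=2$ this is the definition of [11]. Minimizing first along rays, one finds that the minimum is $-\frac1qh_C(y)^q$, and that
$$\|P_Cy\|^p=\langle y,P_Cy\rangle=h_C(y)^q.\tag{1}$$
Thus $P_C$ is the Gâteaux gradient of $\frac1qh_C^q$, and $P_X=J_p^{-1}$. By the sum rule for subdifferentials, $u=P_Cy$ if and only if $u\in C$ and
$$y=y'+n,\qquad y'\in J_pu,\quad n\text{ normal to }C\text{ at }u.\tag{2}$$

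**Definition 2.** A finite family of cones $(C_i)$ is a *$p$-splitting* if its projectors of exponent $p$ satisfy $\sum P_{C_i}=J_p^{-1}$. It is *proper* if at least two of the cones are nonzero.

The next lemma transcribes results of [11, §2] to exponent $p$.

**Lemma 1.** *Each of the following is equivalent to $(C_i)$ being a $p$-splitting:*
$$\|y\|^q=\sum h_{C_i}(y)^q\qquad(y\in X^*),\tag{3}$$
$$\|x\|^p=\min\Big\{\sum\|x_i\|^p\ \Big|\ x_i\in C_i,\ \sum x_i=x\Big\}\qquad(x\in X).\tag{4}$$
*The minimum is attained only at $x_i=P_{C_i}y$, where $y$ is any element of $J_px$.*

*Proof.* The definition is the differentiated form of (3), and (4) gives (3) on taking conjugates. Assume (3), and let $y\in J_px$. For any decomposition of $x$ as in (4),
$$\|x\|\,\|y\|=\sum\langle y,x_i\rangle\le\sum h_{C_i}(y)\|x_i\|\le\|y\|\Big(\sum\|x_i\|^p\Big)^{1/p}.$$
By (1), equality holds for $x_i=P_{C_i}y$. Uniqueness follows from strict convexity. Q.E.D.

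We call these vectors the *components* of $x$ and denote them by $E_ix$. The lemma and (1) give, for $y\in J_px$,
$$\langle y,E_ix\rangle=\|E_ix\|^p,\tag{5}$$
$$x\in C_i\ \Longrightarrow\ E_kx=0\ \text{ and }\ y\in C_k^\perp\quad(k\ne i).\tag{6}$$
In particular, two cones of a splitting meet only at the origin.

**Definition 3.** A splitting is *homogeneous* if $E_i(\sum_k\alpha_kE_kx)=\alpha_iE_ix$ for all $x$, all $i$ and all $\alpha_k\ge0$. A $p$-splitting is *admissible* if $p<2$, or if $p>2$ and it is homogeneous. A projector is admissible if it occurs in an admissible splitting.

Homogeneity is the third property asked for in [11]. There are two basic examples of splittings.

An *$L^p$-projection* is a linear projection $e$ with $\|x\|^p=\|ex\|^p+\|x-ex\|^p$ for all $x$. It gives the homogeneous $p$-splitting $(eX,(I-e)X)$.

A *Jordan cone* is a cone $K$ such that $(K,-K)$ is a $p$-splitting. The components of $x$ are then written $x^+$ and $-x^-$, and $K$ is called homogeneous or admissible when the splitting is. The positive cones of $L^p$ and of the selfadjoint part of the Schatten class $S_p$ are homogeneous Jordan cones.

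## §2. Commutation

In this section $(C_i)$ is a $p$-splitting with components $E_i$, and $(D_j)$ is an $r$-splitting with components $F_j$.

**Lemma 2.** *The following statements, each required for all $i,j$, are equivalent:*

(i) $F_jC_i\subset C_i$;

(ii) $\langle n,F_ju\rangle=0$ *whenever $n$ is normal to $C_i$ at $u$;*

(iii) $E_iD_j\subset D_j$.

*Proof.* Under (i), the numbers $\langle n,F_ju\rangle$ are nonpositive and add up to $\langle n,u\rangle=0$. This gives (ii).

Assume (ii). Take $a\in D_j$ and $w\in J_pa$, and put $u=E_ia=P_{C_i}w$. We may suppose $u\ne0$. By (2), $w=y+n$ with $y\in J_pu$ and $n$ normal to $C_i$ at $u$. For $l\ne j$, (5) and (6) applied to the second splitting give
$$0\ge\langle w,F_lu\rangle=\langle y,F_lu\rangle=\|u\|^{p-r}\|F_lu\|^r.$$
Hence $u\in D_j$, which is (iii). Exchanging the two splittings shows that (iii) implies (i). Q.E.D.

When these conditions hold we say that the splittings *commute*.

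**Lemma 3.** *If $(D_j)$ is homogeneous, the functions $x\mapsto\|F_jx\|$ are convex.*

*Proof.* It suffices to find, for each $x$, a linear minorant of $\|F_j\cdot\|$ that agrees with it at $x$. Put $x_l=F_lx$. If $x_j=0$ the zero functional will do. Otherwise choose
$$y_\varepsilon\in J_r\Big(x_j+\varepsilon\sum_{l\ne j}x_l\Big),\qquad\varepsilon>0.$$
By homogeneity and (1), $h_{D_j}(y_\varepsilon)=\|x_j\|^{r-1}$ and $\langle y_\varepsilon,x_j\rangle=\|x_j\|^r$. For $l\neq j$, both $h_{D_l}(y_\varepsilon)$ and $\langle y_\varepsilon,x_l\rangle$ are $O(\varepsilon^{r-1})$. A weak cluster point $y$ as $\varepsilon\downarrow0$ therefore satisfies
$$\langle y,z\rangle=\sum_l\langle y,F_lz\rangle\le\|x_j\|^{r-1}\|F_jz\|\qquad(z\in X),$$
with equality at $z=x$. Q.E.D.

**Theorem 1.** *If $p<2$, every $p$-splitting commutes with every $r$-splitting. If $p>2$, every homogeneous $p$-splitting commutes with every homogeneous $r$-splitting. In both cases $r\in(1,\infty)$ is arbitrary.*

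*Proof.* We use the following consequence of Taylor's formula. Let $\sigma>1$, $\gamma>2$, $m_j>0$ and $\sum m_jc_j=0$. Then
$$\sum m_j(1+tc_j)^\sigma\le\sum m_j+O(t^\gamma)\ \text{ as }t\downarrow0\quad\Longrightarrow\quad\text{all }c_j=0.\tag{7}$$
Indeed, the coefficient of $t^2$ on the left is $\frac12\sigma(\sigma-1)\sum m_jc_j^2$.

Suppose first that $p<2$, so that $q>2$. Let $n$ be normal to $C_i$ at a unit vector $u$, and take $y\in J_pu=J_ru$. For $t\ge0$, sublinearity and (6) give
$$h_{C_i}(y+tn)\le1,\qquad h_{C_k}(y+tn)\le t\,h_{C_k}(n)\quad(k\ne i).$$
Hence $\|y+tn\|^q\le1+t^q\|n\|^q$ by (3).

For the indices with $u_j=F_ju\ne0$, put $m_j=\|u_j\|^r$ and $c_j=\langle n,u_j\rangle/m_j$. Then $\sum m_j=1$ and $\sum m_jc_j=0$. By (5),
$$h_{D_j}(y+tn)\ge\frac{\langle y+tn,u_j\rangle}{\|u_j\|}=\|u_j\|^{r-1}(1+tc_j).$$
For small $t>0$, (3) for the second splitting now gives
$$\sum m_j(1+tc_j)^s\le\|y+tn\|^s\le1+O(t^q).$$
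By (7) all $c_j$ vanish. This is condition (ii) of Lemma 2.

Suppose next that $p>2$ and both splittings are homogeneous. We prove that
$$\|F_jE_ix\|\le\|F_jx\|\qquad(x\in X),\tag{8}$$
which implies condition (iii). Put $a=E_ix$ and $b=x-a$. We may assume $\|a\|=1$. The functions $\varphi_j(t)=\|F_j(a+tb)\|$ are convex on the real line by Lemma 3. Homogeneity of $(C_i)$ gives, as $t\downarrow0$,
$$\sum_j\varphi_j(t)^r=\|a+tb\|^r=\Big(1+t^p\sum_{k\ne i}\|E_kx\|^p\Big)^{r/p}=1+O(t^p).$$
For the indices with $\varphi_j(0)>0$, put $m_j=\varphi_j(0)^r$ and $c_j=\varphi_j'(0+)/\varphi_j(0)$. The other terms of the sum are $O(t^r)$, so differentiation at $0+$ gives $\sum m_jc_j=0$. Since $\varphi_j(t)\ge\varphi_j(0)(1+tc_j)$, (7) shows that all $c_j$ vanish. Convexity now yields $\varphi_j(0)\le\varphi_j(1)$ for every $j$, which is (8). Q.E.D.

**Corollary.** *Given finitely many admissible $p$-splittings, the intersections obtained by choosing one cone from each form a $p$-splitting.*

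*Proof.* Consider two commuting $p$-splittings. If $x_{ij}\in C_i\cap D_j$, then by (4)
$$\Big\|\sum_{i,j}x_{ij}\Big\|^p\le\sum_i\Big\|\sum_jx_{ij}\Big\|^p\le\sum_{i,j}\|x_{ij}\|^p.$$
The vectors $F_jE_ix$ lie in $C_i\cap D_j$, add up to $x$, and give equality. So the intersections form a splitting. By condition (i) it commutes with any splitting that commutes with the first two, and we conclude by induction. Q.E.D.

## §3. The structure of splittings

In this section and the next, $p\ne2$ is fixed. If $(C_i)$ is a splitting then so is $(-C_i)$, because the norm is even. We shall make a splitting commute with its own reflection, and then apply the following lemma.

**Lemma 4.** *Suppose that $A\mapsto-A$ permutes the nonzero cones of a $p$-splitting. For each pair $\omega=\{A,-A\}$ put $L_\omega=A-A$. Then $X$ is the $\ell_p$-sum of the subspaces $L_\omega$. If $A=-A$ then $A=L_\omega$, and otherwise $A$ is a Jordan cone in $L_\omega$.*

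*Proof.* The subspaces $L_\omega$ span $X$. If $u\in A\in\omega$, then by (6) every element of $J_pu$ vanishes on $L_{\omega'}$ for $\omega'\ne\omega$.

Suppose that $\sum l_\omega=0$ with $l_\omega\in L_\omega$. Fix $\omega$, write $l_\omega=u-u'$ with $u,u'\in A$, and take $y\in J_pu$, $y'\in J_pu'$. Applying $y-y'$ to the sum gives $\langle y-y',u-u'\rangle=0$. By strict monotonicity $l_\omega=0$. Thus the sum of the $L_\omega$ is direct.

It follows that the components of a vector $l\in L_\omega$ that belong to another pair add up to zero. By minimality in (4) they all vanish. This proves the assertion about Jordan cones.

Finally let $x=\sum l_\omega$. Inserting the components of all the $l_\omega$ in (4) gives $\|x\|^p\le\sum\|l_\omega\|^p$. Conversely, the components of $x$ in the pair $\omega$ add up to $l_\omega$. Applying (4) to each $l_\omega$ gives the opposite inequality. Q.E.D.

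Let $\mathcal B$ be the set of $L^p$-projections of $X$. We recall from [4, Chapter 1] that $\mathcal B$ is a complete Boolean algebra of commuting projections, in which each increasing net converges strongly to its supremum.

**Theorem 2.** *Let $p\ne2$. There exist $e_*\in\mathcal B$ and an admissible Jordan cone $K$ in $e_*X$ with the following properties. Write*
$$x=x^0+x^+-x^-,\qquad x^0=(I-e_*)x,\quad x^\pm=(e_*x)^\pm.$$
*Let $\mathcal A$ be the complete Boolean algebra of triples $\varepsilon=(g,e,f)\in\mathcal B^3$ with $g\le I-e_*$ and $e,f\le e_*$, and put*
$$C_\varepsilon=gX+eK-fK.$$

(a) *Each $C_\varepsilon$ is a cone, and*
$$P_{C_\varepsilon}y=gx^0+ex^+-fx^-,\qquad x=J_p^{-1}y.\tag{9}$$

(b) *$C_\delta\subset C_\varepsilon$ if and only if $\delta\le\varepsilon$.*

(c) *The admissible $p$-splittings are exactly the families $(C_{\varepsilon_i})$, where $(\varepsilon_i)$ is a finite partition of unity in $\mathcal A$.*

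*If $X$ has an admissible Jordan cone, one may take it for $K$, with $e_*=I$.*

*Proof. Construction of $K$.* Choose a maximal family of pairwise disjoint nonzero $e_\alpha\in\mathcal B$ such that each $e_\alpha X$ has an admissible Jordan cone $K_\alpha$. In the situation of the last sentence, take the family consisting of $I$ alone. Put
$$e_*=\sup e_\alpha,\qquad X_0=(I-e_*)X,\qquad K=\{x\in e_*X\mid e_\alpha x\in K_\alpha\text{ for all }\alpha\}.$$
The space $e_*X$ is the $\ell_p$-sum of the $e_\alpha X$. Checking (4) coordinatewise shows that $K$ is an admissible Jordan cone in it, and that $(X_0,K,-K)$ is an admissible splitting of $X$.

Let $e\le e_*$. By Theorem 1, $K$ is invariant under $e$ and $I-e$, so $eK=K\cap eX$. For $x\in e_*X$ we have
$$\|ex\|^p\le\|ex^+\|^p+\|ex^-\|^p,$$
and the same with $I-e$ in place of $e$. The sum of these two inequalities is an equality. Hence $(ex)^\pm=ex^\pm$, and $eK$ is a Jordan cone in $eX$, homogeneous if $K$ is.

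*Partitions give splittings.* Let $\varepsilon_i=(g_i,e_i,f_i)$ be a partition of unity. Then $X$ is the $\ell_p$-sum of the spaces $g_iX$ and $e_if_jX$. Each $C_{\varepsilon_k}$ is the direct sum of its intersections with these spaces, and the only intersections that can be nonzero are the following.

- The spaces $g_iX$ and $e_if_iX$ lie entirely in $C_{\varepsilon_i}$.
- For $i\ne j$, the space $e_if_jX$ meets $C_{\varepsilon_i}$ in $e_if_jK$ and meets $C_{\varepsilon_j}$ in $-e_if_jK$.

So the $C_{\varepsilon_k}$ are closed. By (4) they form an admissible splitting, with components $g_kx^0+e_kx^+-f_kx^-$. This proves (a) and half of (c).

If $C_\delta\subset C_\varepsilon$, then $C_{\delta\setminus\varepsilon}\subset C_\varepsilon\cap C_{\varepsilon^c}=\{0\}$. Since $eK-eK=eX$ for $e\le e_*$, this forces $\delta\setminus\varepsilon=0$. The converse is clear, and (b) follows.

*Splittings come from partitions.* Let $(C_i)$ be admissible, with components $E_i$. By the Corollary of Theorem 1, the cells
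$$C_i\cap(-C_j)\cap Z,\qquad Z\in\{X_0,K,-K\},$$
form a splitting, and reflection permutes them. By Lemma 4, each nonzero cell $A$ spans the range of some $e_A\in\mathcal B$.

Let $A=C_i\cap(-C_j)\cap X_0$, and suppose that $A\ne-A$. Then $i\ne j$, and $A$ is a Jordan cone in $e_AX$. By uniqueness in (4), the components of $x\in e_AX$ in $A$ and $-A$ are $E_ix$ and $E_jx$. So $A$ is admissible, contrary to the maximality of the family $(e_\alpha)$. Therefore $A=e_AX$.

Let $A\subset K$ and $x\in K\cap e_AX$. Lemma 4 gives $x=u-v$ with $u,v\in A$ and $\|x\|^p=\|u\|^p+\|v\|^p$. By uniqueness $v=x^-=0$. Thus $A=e_AK$. In the same way $A=-e_AK$ when $A\subset-K$.

Each nonzero cell is therefore $C_{\varepsilon_A}$, where $\varepsilon_A$ is $(e_A,0,0)$, $(0,e_A,0)$ or $(0,0,e_A)$. By Lemma 4 these triples form a partition of unity. By commutation, $C_i$ is the sum of the cells it contains. Hence $C_i=C_{\varepsilon_i}$, where $\varepsilon_i$ is the join of the corresponding $\varepsilon_A$. Q.E.D.

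The first two properties sought in [11] now follow for admissible projectors.

**Corollary 1.** *For admissible projectors, $P_C-P_D$ is a conical projector if and only if $D\subset C$. This ordering is transitive, and makes the admissible projectors a complete Boolean algebra. A finite sum of admissible projectors is a conical projector if and only if the cones meet pairwise only at the origin. Every partial sum is then an admissible projector.*

*Proof.* If $P_C-P_D$ is a conical projector, then $h_D\le h_C$ by (1). So $C^\perp\subset D^\perp$, and $D\subset C$. If a vector $x\ne0$ lies in two of the cones $C_i$ and $y\in J_px$, then $\langle y,\sum P_{C_i}y\rangle\ge2\|y\|^q$, which (1) forbids for a projector. The remaining assertions follow from (b), (c) and the additivity of (9) on disjoint triples. Q.E.D.

**Corollary 2.** *If $K$ and $K'$ are admissible Jordan cones in $X$, then $K'=(2e-I)K$ for some $e\in\mathcal B$.*

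*Proof.* We have $K'=C_{(0,e,f)}$ and $-K'=C_{(0,f,e)}$. These triples are complementary, so $f=I-e$. Q.E.D.

Thus every surjective linear isometry between such ordered spaces, with the same exponent, preserves order after a change of sign on an $L^p$-summand. For $L^p$ spaces this is part of Lamperti's theorem [7]; compare Sherman [8] for the noncommutative case. No lattice or algebra structure is needed here.

## §4. Spectral synthesis

**Definition 4.** A *resolution* of exponent $p$ is a family $(P_\lambda)_{\lambda\in\mathbb R}$ of conical projectors with two properties.

- The differences $P_\mu-P_\lambda$ for $\lambda<\mu$, and $J_p^{-1}-P_\lambda$, are conical projectors.
- For each $y$, the function $\lambda\mapsto P_\lambda y$ is weakly right continuous, with weak limits $0$ at $-\infty$ and $J_p^{-1}y$ at $+\infty$.

It is *admissible* if all the splittings $J_p^{-1}=P_\lambda+(J_p^{-1}-P_\lambda)$ are. For $p<2$ this is no restriction.

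Let $\mathcal C$ be the closed linear span of $\mathcal B$ in the operator norm. For nonzero disjoint $e_k\in\mathcal B$ one has $\|\sum t_ke_k\|=\max|t_k|$. Hence $\mathcal C$ is isometrically the algebra of continuous functions on the Stone space of $\mathcal B$, which is extremally disconnected.

**Theorem 3.** *Let $p\ne2$, and keep the notation of Theorem 2.*

(a) *Every admissible resolution is the distribution function of a unique Borel measure $P$ whose values are conical projectors and which is countably additive in norm at each $y$.*

(b) *For every bounded Borel function $\varphi$, the integral $\int\varphi\,dP$ exists and equals $T_\varphi\circ J_p^{-1}$, where*
$$T_\varphi x=cx^0+ax^+-bx^-\tag{10}$$
*for some $a,b,c\in\mathcal C$.*

(c) *Conversely, every operator (10) with $a,b,c\in\mathcal C$ arises from $\int\lambda\,dP_\lambda$ for an admissible resolution with compact support.*

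(d) *If $K$ is homogeneous, as it is whenever $p>2$, then $T_\varphi T_\psi=T_{\varphi\psi}$ for all bounded Borel $\varphi,\psi$ with $\psi\ge0$.*

*Proof.* By Theorem 2 and its Corollary 1, $P_\lambda$ is the projector on $C_{\varepsilon_\lambda}$ for an increasing family $\varepsilon_\lambda$ in $\mathcal A$. By (9), monotone convergence in $\mathcal A$ entails pointwise norm convergence of the projectors. Since a projector determines its triple, the family $\varepsilon_\lambda$ is right continuous, with infimum $0$ and supremum $1$.

By the Loomis–Sikorski theorem [9], $\mathcal A$ is the quotient of a $\sigma$-algebra of sets by a $\sigma$-ideal. Increasing representatives of the $\varepsilon_\lambda$, for rational $\lambda$, define a measurable function. Its inverse images give a $\sigma$-homomorphism
$$B\mapsto\varepsilon(B)=(g(B),e(B),f(B))$$
on the Borel sets, with $\varepsilon((-\infty,\lambda])=\varepsilon_\lambda$. Let $P(B)$ be the projector on $C_{\varepsilon(B)}$. It is countably additive by (9). It is unique because the scalar measures $\langle y',P(\cdot)y\rangle$ are determined by their distribution functions. This proves (a).

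Uniform approximation by simple functions gives (b), with
$$a=\int\varphi\,de,\qquad b=\int\varphi\,df,\qquad c=\int\varphi\,dg.$$

For (c), regard $a$ as a function on the Stone space. Let $e_\lambda\in\mathcal B$ correspond to the interior of $\{a\le\lambda\}$, which is open and closed. This family is increasing and right continuous, and $a=\int\lambda\,de_\lambda$. Define $f_\lambda$ and $g_\lambda$ from $b$ and $c$ in the same way. The triples $(g_\lambda(I-e_*),e_\lambda e_*,f_\lambda e_*)$ give the required resolution.

For (d), let $a,b\in\mathcal C$ be nonnegative. Then $ax^+$ and $bx^-$ lie in $K$, and
$$\|ax^+-bx^-\|^p=\|ax^+\|^p+\|bx^-\|^p.$$
For simple $a,b$ this is homogeneity on each summand, and the general case follows by continuity. So the three parts of $cx^0+ax^+-bx^-$ are $cx^0$, $ax^+$ and $bx^-$. It remains only to note that the three linear integrals above are multiplicative. Q.E.D.

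**Corollary.** *In $L^p(\mu)$, with $\mu$ $\sigma$-finite and $p\ne2$, the operators $T_\varphi$ obtained from admissible resolutions are exactly the maps $x\mapsto ax^+-bx^-$ with $a,b\in L^\infty(\mu)$.*

*Proof.* Take for $K$ the positive cone. If $e\in\mathcal B$, then $e$ and $I-e$ preserve $K$, so $e$ is a band projection. Thus $\mathcal B$ consists of the multiplications by indicator functions, and $\mathcal C=L^\infty(\mu)$. Q.E.D.

## §5. Uniqueness of the exponent

**Lemma 5.** *If a $p$-splitting $(C_i)$ commutes with an $r$-splitting $(D_j)$ and $r\ne p$, then every point of $X$ lies in some $C_i$ or in some $D_j$.*

*Proof.* Write $h_{ij}$ for $h_{C_i\cap D_j}$. For $u\in C_i$, commutation shows that $\|u\|^r$ is the minimum of $\sum_j\|u_j\|^r$ over decompositions with $u_j\in C_i\cap D_j$. Taking conjugates gives $h_{C_i}^s=\sum_jh_{ij}^s$. Likewise $h_{D_j}^q=\sum_ih_{ij}^q$. By (3),
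$$\Big(\sum_i\Big(\sum_jh_{ij}(y)^s\Big)^{q/s}\Big)^{1/q}=\|y\|=\Big(\sum_j\Big(\sum_ih_{ij}(y)^q\Big)^{s/q}\Big)^{1/s}.$$
As $q\ne s$, this is the equality case of Minkowski's inequality. So the matrix $(h_{ij}(y))$ has rank at most one, for every $y$.

Choose two rows and two columns, and label them $1,2$. Decompose $y=y'+n$ as in (2) for the cone $C_1\cap D_1$, and put $y_t=y'+tn$. By (6), the functions $h_{12},h_{21},h_{22}$ vanish at $y'$. For $t\ge1$, sublinearity gives
$$h_{12}(y_t)\ge t\,h_{12}(y),\qquad h_{21}(y_t)\ge t\,h_{21}(y),$$
$$h_{11}(y_t)\le\|y'\|,\qquad h_{22}(y_t)\le t\|n\|.$$
Since $h_{12}h_{21}=h_{11}h_{22}$ at $y_t$, letting $t\to\infty$ yields $h_{12}(y)h_{21}(y)=0$.

Consequently the positive entries of the matrix lie in a single row or a single column. If they lie in row $i$, then $J_p^{-1}y=P_{C_i}y\in C_i$. If they lie in column $j$, then $J_r^{-1}y\in D_j$, and so $J_p^{-1}y\in D_j$. Every point of $X$ has the form $J_p^{-1}y$. Q.E.D.

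**Theorem 4.** *Let $\dim X\ge3$, let $X$ have a proper admissible $p$-splitting, and let $r\ne p$. If $p<2$, then $X$ has no proper $r$-splitting. If $p>2$, then $X$ has no proper homogeneous $r$-splitting. In particular, a space of dimension at least three has proper homogeneous splittings for at most one exponent.*

*Proof.* Let $(D_j)$ be an $r$-splitting, homogeneous if $p>2$. The sets $D_j\setminus\{0\}$ are disjoint and closed in $X\setminus\{0\}$. By Theorem 2, either $\mathcal B$ contains some $e\ne0,I$, or $X$ has an admissible Jordan cone $K$.

In the first case, Theorem 1 and Lemma 5 show that the $D_j$ cover the complement of $eX\cup(I-e)X$. This complement is dense, so they cover $X$. Since $X\setminus\{0\}$ is connected, one of them is $X$.

In the second case the $D_j$ cover the open symmetric set $U=X\setminus(K\cup-K)$. Fix a nonzero $k\in K$ and a three dimensional subspace $W$ containing it. As $K\cap-K=\{0\}$, some linear functional $\ell$ on $W$ is strictly positive on $(K\cap W)\setminus\{0\}$. The punctured plane $\ker\ell\setminus\{0\}$ is connected and lies in $U$.

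If $x\in U\cap W$ and $\ell(x)\ge0$, consider the segment
$$x-tk,\qquad0\le t\le\ell(x)/\ell(k).$$
It avoids $K$ because $x\notin K$. It then avoids $-K$ as well, because $\ell\ge0$ on it. So it joins $x$ to the punctured plane within $U$. The case $\ell(x)<0$ is symmetric.

Any two points lie in such a subspace $W$. Therefore $U$ is nonempty and connected, and so lies in a single $D_j$. A convex cone containing a nonempty open symmetric set is the whole space. Q.E.D.

In $L^p$, homogeneity can be dispensed with for the splittings that a resolution produces.

**Theorem 5.** *Let $X=L^p(\mu)$ with $p\ne2$ and $\dim X\ge2$, and let $r\ne p$. Then $X$ has no proper $r$-splitting with two terms. In particular, the only operators synthesized from resolutions of exponent two are the multiples of $J_2^{-1}$.*

*Proof.* Let $(D_1,D_2)$ be an $r$-splitting. It suffices to show that it commutes with the decompositions of $X$ into two bands, because the first case of the preceding proof needs only $\dim X\ge2$. For $p<2$ this is Theorem 1. For $p>2$ we show that $F_1x$ and $F_2x$ vanish almost everywhere on $S=\{x=0\}$.

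We may assume that $\|x\|=1$ and that both components are nonzero. Put $y=J_rx$ and $y_j=J_rF_jx$, and define the nonnegative convex functions
$$R_j(\eta)=\tfrac1sh_{D_j}(y+\eta)^s-\tfrac1sh_{D_j}(y)^s-\langle\eta,F_jx\rangle.$$
By (3), their sum is $R(\eta)=\frac1s(\|y+\eta\|^s-1)-\langle\eta,x\rangle$.

Since $q<2$, the first order Taylor remainder of $|\cdot|^q$ is at most a constant times the $q$-th power of the increment. Dominated convergence gives
$$\lim_{t\downarrow0}t^{-q}R(t\eta)=\frac1q\int_S|\eta|^q\,d\mu.\tag{11}$$

By (2), $y-y_j\in D_j^\perp$. Hence $h_{D_j}(y+ty_j)\le(1+t)h_{D_j}(y)$ for $|t|<1$. Since $\langle y_j,F_jx\rangle=h_{D_j}(y)^s$, it follows that
$$R_j(ty_j)=O(t^2)\qquad(t\to0).\tag{12}$$

On $S$ we have $F_1x=-F_2x$. So there is a $c>0$ such that $\eta=y_1+cy_2$ vanishes on $S$. By convexity, (11) and (12),
$$R_2(ty_1)\le\tfrac12R_2(2t\eta)+\tfrac12R_2(-2ct\,y_2)=o(t^q).$$
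Together with (12) this gives $R(ty_1)=o(t^q)$. By (11), $y_1$ vanishes on $S$, and therefore so do $F_1x$ and $F_2x$.

For the last assertion, each member of a resolution of exponent two must now be $0$ or $J_2^{-1}$. Q.E.D.

## §6. Conclusion and comments

For $p\ne2$, admissible spectral synthesis is thus possible in every strictly convex reflexive space, and (10) is all it produces. Its whole nonlinearity lies in one decomposition into positive and negative parts. We close with examples that show the role of the hypotheses.

*The exponent.* In a Euclidean plane any two perpendicular lines form a 2-splitting, and two such splittings generally do not commute. So Theorems 1 and 2 fail for $p=2$.

*Strict convexity.* Give $\mathbb R\times\mathbb R^2$ the norm whose dual is
$$\|(\eta,y_1,y_2)\|^q=\sum_{i=1,2}\ \sum_\pm(|\eta|\pm y_i)_+^q.$$
Let $v_1,v_2$ be the standard basis of $\mathbb R^2$. The four cones $C_i^\pm=\{(\xi,\pm tv_i)\mid|\xi|\le t\}$ have $h_{C_i^\pm}=(|\eta|\pm y_i)_+$, and so satisfy (3). But $P_{C_1^+}+P_{C_1^-}$ sends $y=(1,0,0)$ to $x=(2,0,0)$, where $\langle y,x\rangle=2$ and $\|x\|^p=2^{2-p}$. By (1), this partial sum is not a projector.

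*Homogeneity in Theorem 3(d).* Let $K\subset\mathbb R^3$ be generated by the four vectors $(\pm1,\pm1,2)$. The Euclidean norm $|\cdot|$ is monotone on $K$. Hence
$$\|x\|^p=\min\{|u|^p+|v|^p\mid u,v\in K,\ u-v=x\}$$
defines a strictly convex norm for which $K$ is a Jordan cone. The pair $u=(\frac12,1,2)$, $v=(-\frac12,-1,2)$ satisfies the first order conditions, and so is minimizing. The pair $(u,2v)$ is not, as one sees by moving both vectors along the first axis. So homogeneity is not automatic, even for $p<2$.

*Dimension in Theorem 4.* Give the plane the $\ell_p$ norm on the first and third quadrants and the $\ell_r$ norm on the other two. The second quadrant is a homogeneous Jordan cone of exponent $p$, and the first is one of exponent $r$. A mixed norm of this kind already appears in [11, §2].

Two questions are left open here. We do not know whether Theorem 2 remains true for $p>2$ without homogeneity. Nor have we classified the splittings of exponent two, where the commutation on which our method rests is lost.
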